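# Optimal exploration across the transition from minimum variance to linear quadratic adaptive control of ARX systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal regret is of order $\log T$ in adaptive minimum variance control and of order $\sqrt T$ in adaptive linear quadratic control. We determine what happens in between. We consider square, stable, minimum phase ARX systems with known orders, Gaussian noise and a nondegenerate optimal loop. For a known horizon $T$, we obtain the Bayes and minimax regrets over all causal controllers, up to a factor $1+o(1)$ that is uniform in the input weight $\rho\in[0,1]$. With one input, the regret attached to a system is $L+s^2/L$ if $s\le L$ and $2s$ if $s\ge L$. Here $L$ is the logarithmic minimum variance regret, and $s$ is an explicit quantity of order $\rho\sqrt T$. After a negligible initial phase, an optimal controller uses no external excitation in the first case and one pulse of energy $s-L$ in the second. With several inputs, the pulse energies are given by water-filling. Conversely, every controller that attains the bound in local average completes its exploration within $o(T)$ steps.

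## 1. Introduction

Minimum variance (MV) control is linear quadratic (LQ) control with input weight $\rho=0$. The two problems behave very differently when the system is unknown.

For MV control of ARX systems, the self-tuning regulator goes back to [Åström and Wittenmark, 1973]. The optimal regret is logarithmic and its constant is known [Lai, 1986; Lai and Wei, 1987]. The parameters that cannot be seen in closed loop do not affect the optimal controller.

For $\rho>0$ they do [Polderman, 1986], and the optimal rate becomes $\sqrt T$ [Simchowitz and Foster, 2020; Jedra and Proutiere, 2022; Ziemann and Sandberg, 2025]. The usual remedy is white excitation with variance decaying like $1/\sqrt t$ [Wang and Janson, 2021]. Recent work classifies the possible rates for structured models [Liu, 2026a,b] and for singular input weights [Vignola et al., 2026]. In these results the weights are fixed as $T$ grows.

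Colin, Hjalmarsson and Bombois [2022] asked how one should explore when the horizon is given. They replaced the regret by an approximate model, the sum of an exploration cost and an estimation cost. They proved that the optimum of this model is either *lazy* (no excitation) or *immediate* (all excitation at the start). The same alternative appears in a model for static nonlinear problems [Wang et al., 2024]. Sharp constants or no-probing thresholds have since been proved for a residualised scalar experiment [arXiv:2612.11287] and for an episodic continuous-time problem [Jia, 2026]. In those two works, probing stops being useful because the parameter set is small.

This paper locates the boundary between lazy and immediate exploration in the actual control problem, among all causal controllers and on a fixed parameter set. We treat square, stable, minimum phase Gaussian ARX systems under a nondegeneracy assumption. There are three results.

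- One formula gives the leading term of the optimal regret for all $\rho\in[0,1]$. The transition takes place when $\rho$ is of order $\log T/\sqrt T$.
- The costs of tuning and of exploration do not add. The errors made during tuning already excite the system, and optimal pulses only top up this excitation.
- Only lazy or immediate strategies are asymptotically optimal. In particular, $1/\sqrt t$-decaying excitation of non-negligible energy is not.

It has been known since [Lai and Robbins, 1981] that tuning errors carry logarithmically growing information about the input gain; see also [Liu, 2026c]. Our contribution is to determine exactly how far this information can replace exploration.

**Notation.** $|\cdot|$ is the Euclidean or Frobenius norm, $\|\cdot\|_p$ is the $L^p$ norm, and $\iota_i$ is the $i$-th canonical vector. We write $x_+=\max(x,0)$. Intervals of time contain integers only. The positive constants $c,C,T_0$ may change from line to line. They depend on the parameter set and on the matrices $Q,R$ below, but not on $T$, $\rho$, the true parameter or the controller.

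## 2. System and control objectives

### 2.1 Considered system

Let $y_t,u_t\in\mathbb R^m$ satisfy
$$y_{t+1}=\sum_{k=1}^{n_a}A_ky_{t+1-k}+\sum_{k=1}^{n_b}B_ku_{t+1-k}+e_{t+1},$$
where the $e_t$ are independent $N(0,I)$ vectors. The orders $n_a,n_b\ge1$ are known and all coefficients are unknown.

Let $x_t$ stack $y_t,\dots,y_{t-n_a+1},u_{t-1},\dots,u_{t-n_b+1}$, with $x_1=0$. Its dimension is $n=m(n_a+n_b-1)$. With $z_t=(x_t,u_t)$ and $b=B_1$, we write
$$y_{t+1}=ax_t+bu_t+e_{t+1}=\theta z_t+e_{t+1},\qquad \theta=[a\ \ b].$$
In state form,
$$x_{t+1}=Ax_t+Bu_t+Ee_{t+1},\qquad A=A^\circ+Ea,\quad B=B^\circ+Eb,\quad y_t=E^\top x_t .$$
The known matrices $A^\circ,B^\circ$ shift past values. Thus $A^\circ$ is nilpotent, $E^\top A^\circ=0$ and $E^\top B^\circ=0$.

### 2.2 From minimum variance to linear quadratic control

The cost is
$$J_T=\sum_{t=1}^T\left(y_{t+1}^\top Qy_{t+1}+\rho\,u_t^\top Ru_t\right),\qquad 0\le\rho\le1,$$
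with $Q=\operatorname{diag}(q_1,\dots,q_m)\succ0$ and $R\succ0$. Any known positive definite noise covariance and output weight can be brought to this form by a change of output coordinates.

Let $P$ be the stabilizing solution of
$$P=EQE^\top+A^\top PF,\qquad F=A+BK,\qquad K=-H^{-1}B^\top PA,\qquad H=\rho R+B^\top PB. \tag{1}$$
The ideal controller is $u_t=Kx_t$. Its stationary state covariance solves $\Gamma=F\Gamma F^\top+EE^\top$. For $\rho=0$ we have $P=EQE^\top$ and the MV gain $K=-b^{-1}a$.

**Assumption 1.** *The parameter belongs to a known compact set $\Theta$. For each $\theta\in\Theta$:*

1. *$A$ is stable;*
2. *$b$ is invertible and $A-Bb^{-1}a$ is stable (minimum phase);*
3. *$\Gamma\succ0$ and $K\ne0$ for all $\rho\in[0,1]$.*

This assumption is in force throughout. If item 3 holds at $\rho=0$, then by continuity it holds on $[0,1]$ after $R$ is scaled down.

### 2.3 Characteristic quantities

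Define
$$\Lambda=E^\top PF,\qquad \kappa=\sqrt{\operatorname{tr}(\Lambda\Gamma\Lambda^\top)},$$
$$s=\kappa\sqrt T,\qquad L_i=nq_i\log T,\qquad D=\log T+\rho\sqrt T .$$
The number $\kappa$ measures the sensitivity of $K$ to the parameters that are invisible in closed loop. It is of order $\rho$ (Lemma 2). The known number $D$ will be the order of the optimal regret.

Input energy is measured through the factor
$$G=(\bar G^{-\top}H\bar G^{-1})^{1/2}\bar G,\qquad \bar G=Q^{1/2}b .$$
It satisfies $G^\top G=H$, and $G=Q^{1/2}b$ at $\rho=0$.

## 3. Adaptive control

A *controller* is any causal, possibly randomized, rule for choosing $u_t$. It may depend on $T$, $\Theta$ and the weights. We now describe a family of controllers $\mathcal C(V)$, indexed by a rule $V:\Theta\to[0,\infty)^m$ for the pulse energies.

### 3.1 Lazy and immediate controllers

Let $\varepsilon=D^{-1/5}$ and $T_1=\lceil TD^{-4/5}\rceil$.

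1. **Initial phase.** Apply $N(0,I)$ white noise for $\lceil\sqrt D\rceil$ steps. Let $\tilde\theta=[\tilde a\ \ \tilde b]$ be a least squares estimate over $\Theta$. Restart the clock at $t=1$.
2. **Pulses and tuning.** For $t\le T_1$, regress $y_{j+1}-\tilde bu_j$ on $x_j$ over $1\le j<t$. Let $\hat a_t$ be the projection of the result on the ball of radius $\varepsilon$ around $\tilde a$. Apply
$$u_t=K([\hat a_t\ \ \tilde b])x_t+v_t,$$
where $v_i=V_i(\tilde\theta)^{1/2}G(\tilde\theta)^{-1}\iota_i$ for $i\le m$, and $v_t=0$ for $t>m$.
3. **Constant feedback.** Estimate all of $\theta$ by least squares from the data of step 2. Let $\hat\theta$ be the projection of the result on the ball of radius $\varepsilon$ around $\tilde\theta$. Apply $u_t=K(\hat\theta)x_t$ until the end.

A singular regression returns the centre of the ball. We call $\mathcal C(0)$ *lazy*. Its only external excitation is the initial phase, whose expected cost is $O(\sqrt D)$.

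### 3.2 Supervision

Rare failures are handled by an abort rule, as in [Cassel et al., 2020]. For a compact set $\mathcal S\subset\Theta$, let
$$\theta^{\mathcal S}_t\in\arg\min_{\vartheta\in\mathcal S}\Big(|\vartheta|^2+\sum_{j<t}|y_{j+1}-\vartheta z_j|^2\Big).$$
Before applying an input in steps 2 and 3, the controller checks that
$$|x_t|\le D,\qquad \sum_{j\le t}|\theta_j^\Theta z_j|^2\le D^5. \tag{2}$$
At the first failure, at time $\tau$, it switches to the following fallback.

- Apply zero input for $\lceil|x_\tau|\rceil$ steps.
- Repeat the initial phase with $\lceil D^2\rceil$ steps. Let $\mathcal S$ be the part of $\Theta$ within a small fixed distance $\varepsilon_0$ of the new estimate.
- Apply the MV gain of $\theta_t^{\mathcal S}$, computed from fresh data. If $|x_t|$ ever exceeds $D$, apply zero input from then on.

## 4. Regret and previous results

The regret of a controller is
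$$\mathcal R_T(\theta)=\mathbb E_\theta J_T-\mathbb E_\theta J_T^{\rm ideal},$$
where the second cost is that of $u_t=Kx_t$. At $\rho=0$ this is the usual MV regret.

For one input and $\rho=0$, the logarithm law of [Lai and Wei, 1987] has leading term $L_1$. For $\rho>0$, a Fisher information calculation suggests that a pulse of energy $V$ costs $V+s^2/V$. Adding the two costs predicts a pulse of energy $s$ and a regret $L_1+2s$.

In the same vein, the information supplied by the noise under a constant gain is singular for our systems. The model of [Colin et al., 2022, Theorem 3] therefore always selects immediate exploration. The next section shows that neither prediction holds throughout the transition.

## 5. Theoretical study

### 5.1 An asymptotically exact regret model

**Theorem 1.** *Fix $C_0$. Suppose that $V:\Theta\to[0,C_0D]^m$ is $C_0D$-Lipschitz and that $L_i+V_i\ge D/C_0$ on $\Theta$ for all $i$. For all $T\ge T_0$, $\rho\in[0,1]$ and $\theta\in\Theta$, the controller $\mathcal C(V)$ satisfies*
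$$\Big|\mathcal R_T(\theta)-\sum_{i=1}^m\Big(L_i+V_i+\frac{s^2}{L_i+V_i}\Big)\Big|\le CD^{11/12}.$$
*Here $s$ and $V_i$ are evaluated at $\theta$, and $C,T_0$ may depend on $C_0$.*

*Proof.* See Appendix B.

The tuning cost $L_i$ appears twice, once as a cost and once as information. Minimizing over $V_i\ge0$ leads to
$$\psi(L,s)=\min_{M\ge L}\Big(M+\frac{s^2}M\Big)=\begin{cases}L+s^2/L,&s\le L,\\ 2s,&s\ge L,\end{cases}\qquad \Psi_T(\theta)=\sum_{i=1}^m\psi(L_i,s).$$
By Lemma 2, $cD\le\Psi_T\le CD$.

### 5.2 Optimal exploration and interpretation

A lower bound cannot hold at each single parameter, since a controller may guess it. We therefore average over a shrinking cube. For $\theta_0\in\Theta$ and $r=D^{-1/4}$, let $\mu$ have density proportional to
$$\prod_k\cos^4\frac{\pi(\theta_k-\theta_{0,k})}{2r}\qquad\text{on }\ \max_k|\theta_k-\theta_{0,k}|\le r,$$
where $k$ runs over the entries of $\theta$. The next theorem is our main result.

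**Theorem 2.** *Let $T\ge T_0$ and $\rho\in[0,1]$.*

*(i) For every $\theta_0\in\Theta$ and every controller, even one that knows $\theta_0$,*
$$\int\mathcal R_T\,d\mu\ge\Psi_T(\theta_0)-CD^{3/4}.$$

*(ii) The controller $\mathcal C(V)$ with $V_i=(s-L_i)_+$ satisfies*
$$\mathcal R_T(\theta)\le\Psi_T(\theta)+CD^{11/12}\qquad\text{for every }\theta\in\Theta.$$

**Corollary 1.** *The following hold as $T\to\infty$, uniformly in $\rho\in[0,1]$. For a continuous prior density $p$ that vanishes outside $\Theta$, the optimal Bayes regret is $(1+o(1))\int\Psi_T\,p\,d\theta$. If $\Theta$ is the closure of its interior, the minimax regret is $(1+o(1))\max_\Theta\Psi_T$.*

*Proof.* See Appendix C for both statements.

The optimal rule is water-filling. Tuning provides the floor $L_i$ in input direction $i$, and a pulse raises it to the level $s$. There are three cases.

- **Case 1:** $s\le\min_iL_i$. Lazy exploration is optimal, and $\Psi_T=\sum_i(L_i+s^2/L_i)$.
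- **Case 2:** $\min_iL_i<s<\max_iL_i$. Exploration is immediate in the directions with $L_i<s$ and lazy in the others.
- **Case 3:** $s\ge\max_iL_i$. All directions are filled to the same level, and $\Psi_T=2ms$. The logarithmic term disappears, even when it is of the same order as $s$.

When $\rho\sqrt T=O(\log T)$, Theorem 1 also applies to $V=0$. The regret of the lazy controller then exceeds $\Psi_T$ by $\sum_i(s-L_i)_+^2/L_i+o(\log T)$. Its threshold of optimality is therefore
$$\kappa\sqrt T=n\,(\min_iq_i)\log T .$$

### 5.3 No other type of exploration is optimal

A general controller has no designated excitation signal. We measure its excitation on an interval $I$ by the input energy that no constant feedback explains:
$$\mathcal E_i(I)=\min_{K'}\sum_{t\in I}\big(\iota_i^\top G(\theta_0)(u_t-K'x_t)\big)^2 .$$
This is the analogue of price dispersion in [Keskin and Zeevi, 2014]. Put $T'=T-\lceil(\log T)^2\rceil$.

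**Theorem 3.** *Fix $\theta_0\in\Theta$ and let $T\to\infty$, with $\rho$ allowed to depend on $T$. Consider controllers such that $\int\mathcal R_T\,d\mu\le\Psi_T(\theta_0)+o(D)$. With expectations also taken over $\theta\sim\mu$:*

*(i) $\mathbb E\,\mathcal E_i((\alpha T,T'])=o(D)$ for every $i$ and every fixed $\alpha\in(0,1)$.*

*(ii) If $\rho\sqrt T/\log T$ is bounded away from zero, then $\mathbb E\,\mathcal E_i([1,T'])=\max(L_i,s(\theta_0))+o(D)$.*

*(iii) If the input contains an additive excitation $N(0,\sigma_T^2t^{-1/2}I)$, drawn independently after the rest of $u_t$ is chosen, then $\sigma_T^2\sqrt T=o(D)$.*

*Proof.* See Appendix D.

Thus, after $o(T)$ steps, every optimal controller is a constant feedback up to negligible energy.

## 6. Numerical example

We take the system $y_{t+1}=0.45y_t+0.67u_t+e_{t+1}$ and the horizon $T=10^5$ used in [Colin et al., 2022], with $Q=R=1$. Then $L_1=11.5$ and $\kappa=P|F|/\sqrt{1-F^2}$. The threshold $s=L_1$ is reached at $\rho\approx0.039$.

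| $\rho$ | $s$ | optimal pulse energy | $\Psi_T$ | lazy: $L_1+s^2/L_1$ | additive: $L_1+2s$ |
|---|---|---|---|---|---|
| 0 | 0 | 0 | 11.5 | 11.5 | 11.5 |
| 0.01 | 3.1 | 0 | 12.3 | 12.3 | 17.7 |
| 0.025 | 7.5 | 0 | 16.4 | 16.4 | 26.5 |
| 0.1 | 26.2 | 14.7 | 52.4 | 71.0 | 63.9 |

These are values of the leading terms. They are not simulations, and our remainder bounds do not certify their accuracy at this horizon. The ratio of the additive prediction to $\Psi_T$ has maximum $(1+\sqrt5)/2$, reached at $s/L_1=(\sqrt5-1)/2$.

## 7. Discussion and conclusions

For the systems of Assumption 1, the alternative between lazy and immediate exploration holds, to leading order, in the true dual control problem. The choice depends on whether the excitation $L_i$ produced by tuning reaches the level $\kappa\sqrt T$ that the horizon calls for.

The results require a known horizon, known orders, Gaussian noise of known covariance and unconstrained inputs. We have not optimized the remainders. Theorem 1 concerns the controllers of Section 3, and does not describe the regulator that re-estimates $b$ at every step. ARMAX and Box–Jenkins models, where the spectrum of the excitation should also matter, are not covered.

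## Appendix A. Change of variables

The stabilizing solution of (1) exists for $\rho>0$ because $A$ is stable, and for $\rho=0$ by the minimum phase condition. It is unique, and the derivative of the Riccati equation at this solution is an invertible Lyapunov operator. By the implicit function theorem, $P,K,G,\Gamma,\Lambda$ are analytic in $(\theta,\rho)$, including at $\rho=0$.

Assumption 1 therefore extends to a compact neighbourhood $\Theta^+$ of $\Theta$. For $T\ge T_0$, all parameters used below lie in $\Theta^+$. With $\ell=\log T$,
$$\ell\le D\le2\sqrt T,\qquad \rho\ell\le D\ell/\sqrt T\le C\sqrt D. \tag{3}$$

We use the normalized control error
$$\xi_t=G(u_t-Kx_t).$$
We also use the stationary ideal state $x^*_{t+1}=Fx^*_t+Ee_{t+1}$, started from an independent $x_1^*\sim N(0,\Gamma)$.

**Lemma 1.** *Every controller with finite expected cost satisfies*
$$(1-1/T)\sum_{t\le T'}\mathbb E|\xi_t|^2-C\le\mathcal R_T(\theta)\le\sum_{t\le T}\mathbb E|\xi_t|^2+C .$$

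*Proof.* Since $b$ is invertible, finite cost gives finite second moments for all states and inputs. Let $c_t$ be the expected stage cost. Put $j=\operatorname{tr}(E^\top PE)$ and $p_t=\mathbb E\,x_t^\top(P-EQE^\top)x_t\ge0$. Completing the square gives
$$c_t=\mathbb E|\xi_t|^2+j+p_t-p_{t+1}. \tag{4}$$
The ideal cost thus lies in $[Tj-C,Tj]$, and the upper bound follows.

For the lower bound we use a weighting in the spirit of [Lincoln and Rantzer, 2006]. With the stable matrix $\bar F=A-Bb^{-1}a$,
$$x_{t+1}=\bar Fx_t+Bb^{-1}\theta z_t+Ee_{t+1},\qquad c_t\ge c(1+\mathbb E|\theta z_t|^2).$$
Let $\Omega=\bar F^\top\Omega\bar F+I$, and let $h_t$ be a sufficiently small fixed multiple of $\mathbb E\,x_t^\top\Omega x_t$. For some uniform $\gamma\in(0,1)$,
$$c_t\ge h_{t+1}-h_t+\gamma(p_t+h_t). \tag{5}$$
Multiply (4) by $\lambda_t=1-(1-\gamma)^{T-t}$ and (5) by $1-\lambda_t$, then add and sum over $t$. Since $\lambda_{t-1}=\lambda_t+\gamma(1-\lambda_t)$ and $\lambda_T=0$, the terms in $p$ and $h$ telescope to $h_{T+1}\ge0$. Hence
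$$\sum_tc_t\ge\sum_t\lambda_t\mathbb E|\xi_t|^2+Tj-j/\gamma .$$
Finally, $\lambda_t\ge1-1/T$ for $t\le T'$. ∎

For $\theta'=\theta+[\delta a\ \ \delta b]$, introduce the coordinates
$$\Delta=\delta a+\delta b\,K,\qquad\beta=\delta b\,G^{-1},\qquad\text{so that}\quad(\theta'-\theta)z_t=\Delta x_t+\beta\xi_t. \tag{6}$$
The ideal loop reveals $\Delta$ but not $\beta$.

**Lemma 2.** *We have $c\rho\le\kappa\le C\rho$, and $\Lambda,\kappa$ are $C\rho$-Lipschitz in $\theta$. For small $\delta=|\theta'-\theta|$,*
$$G\big(K(\theta')-K\big)=-Q^{1/2}\Delta-\beta^\top\Lambda+O\big((\rho+\delta)|\Delta|+\rho\delta^2\big). \tag{7}$$

*Proof.* At $\rho=0$ we have $\Lambda=Q(a+bK)=0$. So $\Lambda/\rho$ is analytic, which gives the upper bound and the Lipschitz bounds.

By (1), $PF=EQE^\top F+a^\top\Lambda F+A^{\circ\top}(PF)F$. Iterate this identity, and use $\rho RK+B^\top PF=0$ and $E^\top(A^\circ)^kB^\circ=0$. This gives the finite sum
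$$-\rho RK=b^\top\Lambda+\sum_{k\ge0}\big(a(A^\circ)^kB^\circ\big)^\top\Lambda F^{k+1}.$$
Hence $\rho|K|\le C|\Lambda|$, and Assumption 1 gives $\kappa\ge c\rho$.

Write $K(\theta')-K=f(\Delta,\delta b,\rho)$. At $\rho=0$, $f=-(b+\delta b)^{-1}\Delta$. Thus $\partial_\Delta f(0,0,\rho)=-b^{-1}+O(\rho)$, and $f(0,\delta b,\rho)/\rho$ is analytic.

In a direction with $\Delta=0$, differentiating $P=EQE^\top+\rho K^\top RK+F^\top PF$ gives $\delta P=F^\top\delta P\,F$, so $\delta P=0$. Differentiating $\rho RK+B^\top PF=0$ then gives $H\,\delta K=-\delta b^\top\Lambda$, as in [Simchowitz and Foster, 2020]. Taylor's formula yields (7). ∎

Since $a+bK=O(\rho)$, we also have
$$\theta z_t=bG^{-1}\xi_t+O(\rho|x_t|). \tag{8}$$

## Appendix B. Proof of Theorem 1

### B.1 Three auxiliary results

**Lemma 3.** *Run the initial phase for $N$ steps from a Gaussian state with bounded mean and covariance. Then $\mathbb P(|\tilde\theta-\theta|>\delta)\le Ce^{-cN\delta^2}$ for $0<\delta\le1$.*

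*Proof.* Optimality of $\tilde\theta$ gives
$$\sum_t|(\tilde\theta-\theta)z_t|^2\le2|\tilde\theta-\theta|\,\Big|\sum_te_{t+1}z_t^\top\Big|.$$
The process $z_t$ is stable and Gaussian. Its stationary covariance is positive definite, because the shift structure makes $(A,[B\ E])$ controllable.

For a standard Gaussian vector $g$, the Hanson–Wright inequality [Rudelson and Vershynin, 2013] states that
$$\mathbb P(|g^\top\Omega g-\operatorname{tr}\Omega|>v)\le2\exp\big(-c\min(v^2/|\Omega|^2,\ v/\|\Omega\|_{\rm op})\big).$$
The entries of $\sum z_tz_t^\top$ and $\sum e_{t+1}z_t^\top$ are such forms, with $\|\Omega\|_{\rm op}\le C$ and $|\Omega|^2\le CN$, plus Gaussian terms with bounded mean and variance. With the stated probability, the first matrix is at least $cNI$ and the second has norm at most $cN\delta/2$. ∎

**Lemma 4.** *Suppose $\theta\in\mathcal S$. For any controller there is a variable $\zeta\ge0$ with $\mathbb P(\zeta>v)\le me^{-v}$ such that, whenever $t\le T$ and $\max_{j\le t}|z_j|\le CD$,*
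$$\sum_{j\le t}|(\theta_j^{\mathcal S}-\theta)z_j|^2\le CD^3(D+\zeta).$$

*Proof.* Let $\Sigma_j=I+\sum_{k<j}z_kz_k^\top$. Optimality gives
$$|(\theta_j^{\mathcal S}-\theta)\Sigma_j^{1/2}|\le2\Big|\sum_{k<j}e_{k+1}z_k^\top\Sigma_j^{-1/2}\Big|+2|\theta|.$$
By [Abbasi-Yadkori et al., 2011, Theorem 1], with probability at least $1-e^{-v}$ a given row of the matrix on the right has squared norm at most $\log\det\Sigma_j+2v$ for all $j$. Moreover $\log\det\Sigma_{t+1}\le C\ell\le CD$, and
$$\sum_{j\le t}z_j^\top\Sigma_j^{-1}z_j\le(1+\max_{j\le t}|z_j|^2)\log\det\Sigma_{t+1}\le CD^3 .$$
The Cauchy–Schwarz inequality concludes the proof. ∎

The last lemma is a quantitative logarithm law of the type studied in [Wei, 1987]. Put
$$S_t^*=\sum_{j<t}e_{j+1}x_j^{*\top},\qquad k_t^*=-Q^{1/2}S_t^*\Gamma^{-1}/t .$$

**Lemma 5.** *For $1\le t_0\le t_1\le T$ and every $p$,*
$$\Big\|\sum_{t=t_0}^{t_1}k_t^*x_t^*x_t^{*\top}k_t^{*\top}-nQ\log(t_1/t_0)\Big\|_p\le C_p\sqrt\ell .$$

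*Proof.* It suffices to take $t_0=1$. Let $\bar x_t=\Gamma^{-1/2}x_t^*$ and $\bar S_t=S_t^*\Gamma^{-1/2}$. Burkholder's inequality gives $\|\bar S_t\|_p\le C_p\sqrt t$.

The series $\Pi_t=\sum_{k\ge0}\mathbb E[\bar x_{t+k}\bar x_{t+k}^\top-I\mid x_t^*]$ converges geometrically in every $L^p$. It satisfies
$$\bar x_t\bar x_t^\top-I=\Pi_t-\Pi_{t+1}+\omega_{t+1},$$
where the $\omega_t$ are martingale differences bounded in every $L^p$.

The adapted linear maps $\Pi\mapsto\bar S_t\Pi\bar S_t^\top/t^2$ have $L^p$ norms $O(1/t)$ and increments $O(t^{-3/2})$. Summation by parts and Burkholder's inequality therefore show that $\sum_t\bar S_t(\bar x_t\bar x_t^\top-I)\bar S_t^\top/t^2$ is bounded in $L^p$. The same argument bounds $\sum_t(|\bar x_t|^2-n)/(t+1)$.

Next,
$$\frac{\bar S_{t+1}\bar S_{t+1}^\top}{t+1}-\frac{\bar S_t\bar S_t^\top}{t}=-\frac{\bar S_t\bar S_t^\top}{t(t+1)}+\frac{|\bar x_t|^2}{t+1}I+\omega'_{t+1},$$
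with martingale differences $\omega'_{t+1}$ of $L^p$ norm $O(t^{-1/2})$. Summing gives $\sum_{t\le t_1}\bar S_t\bar S_t^\top/t^2=nI\log t_1+O(\sqrt\ell)$ in $L^p$. Multiply on both sides by $Q^{1/2}$. ∎

### B.2 The run without supervision

We say *with high probability* for probability $1-O(D^{-k})$ for every $k$. We write $Z=\tilde O(h)$ if, for every $\delta>0$, $|Z|\le D^\delta h$ with high probability. For a family indexed by $t$, the bound is meant simultaneously over the stated range.

We use three elementary facts.

- Bounds $\|Z\|_p\le C_ph$ for all $p$ imply $Z=\tilde O(h)$.
- A union bound over $D^{O(1)}$ events preserves high probability.
- If $g_t$ is adapted and $\sum|g_t|^2=\tilde O(h^2)$, then the running maximum of $|\sum e_{t+1}g_t^\top|$ is $\tilde O(h)$. This follows from the Gaussian exponential martingale.

Call the initial phase *good* if $|\tilde\theta-\theta|\le D^{-2/9}$ and its final state satisfies $|x_1|^2\le D$. By Lemma 3 this has high probability. Note that $D^{-2/9}=o(\varepsilon)$. In this subsection we condition on a good initial phase and ignore the check (2). Put
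$$M=\operatorname{diag}\big(L_i+V_i(\tilde\theta)\big),\qquad cDI\preceq M\preceq CDI .$$

**Step 1: the state.** Let $K_t$ be the applied gain and $k_t=G(K_t-K)$, so that $\xi_t=k_tx_t+Gv_t$. The projections ensure $|k_t|\le C\varepsilon$. All the matrices $A+BK_t$ therefore contract in a Lyapunov norm of $F$. For some uniform $\lambda<1$,
$$|x_t|\le C\lambda^t\sqrt D+C\sum_{2\le j\le t}\lambda^{t-j}|e_j|,\qquad\|x_t-x_t^*\|_p\le C_p(\varepsilon+\lambda^t\sqrt D). \tag{9}$$
Define
$$X_t=\sum_{j<t}x_jx_j^\top,\qquad S_t=\sum_{j<t}e_{j+1}x_j^\top,\qquad U_t=\sum_{j<t}\xi_jx_j^\top .$$
Let $t_0=\min(T_1,\lceil D^{6/5}\rceil)$. By (3), $t_0$ is of order $D^{6/5}=D/\varepsilon$. For all $t\ge t_0$ up to the horizon,
$$X_t=t\Gamma+\tilde O(\varepsilon t),\qquad S_t,\,S_t^*=\tilde O(\sqrt t),\qquad S_t-S_t^*=\tilde O(\sqrt D+\varepsilon\sqrt t). \tag{10}$$
Indeed, (9) and Gaussian moment bounds give $\|X_t-t\Gamma\|_p\le C_p(\varepsilon t+D+\sqrt t)\le C_p\varepsilon t$. Since $X_t$ is monotone, it suffices to use this on a geometric grid of ratio $1+\varepsilon$, which has $O(\ell/\varepsilon)$ points. The other bounds follow from the martingale fact, applied at dyadic times. In particular, $ctI\preceq X_t\preceq CtI$ with high probability.

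**Step 2: tuning.** Let $\tilde\beta=(\tilde b-b)G^{-1}$ and $a^\flat=a-(\tilde b-b)K$. Then
$$y_{t+1}-\tilde bu_t=a^\flat x_t-\tilde\beta\xi_t+e_{t+1}.$$
The model $[\hat a_t\ \ \tilde b]$ has coordinates $\Delta_t=\hat a_t-a^\flat$ and $\tilde\beta$ in (6). Before projection,
$$\Delta_t=(S_t-\tilde\beta U_t)X_t^{-1}. \tag{11}$$
By (9), $U_{t_0}=\tilde O(D)$, and $U_t=\tilde O(\varepsilon t)$ for $t\ge t_0$. So (11) is $\tilde O(\varepsilon^2)$. As $|a^\flat-\tilde a|=o(\varepsilon)$, the projection is inactive on $[t_0,T_1]$ with high probability. On this range, (7), (10) and (11) give
$$|k_t-k_t^*|\le\tilde O\Big(\frac{\rho+\varepsilon}{\sqrt t}+\frac{\varepsilon D}t+\rho\varepsilon\Big)+\frac{C\varepsilon}t\sum_{t_0\le j<t}|k_j||x_j|^2. \tag{12}$$

Introduce the norm $\mathcal N(k)^2=\sum_{t=t_0}^{T_1}|k_t|^2|x_t|^2$. Since $\sum_{j\le t}|x_j|^2\le Ct$, summation by parts gives
$$\mathcal N(1)\le C\sqrt{T_1},\qquad \mathcal N(t^{-1/2})\le C\sqrt\ell,\qquad \mathcal N(t^{-1})\le Ct_0^{-1/2}.$$
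In particular, $\mathcal N(k^*)=\tilde O(\sqrt\ell)$.

For nonnegative weights $w_t$, Hardy's inequality [Hardy et al., 1952] states that
$$\sum_tw_t\Big(\frac{\sum_{j\le t}w_jf_j}{\sum_{j\le t}w_j}\Big)^2\le4\sum_tw_tf_t^2 .$$
With $w_t=|x_t|^2$, the last term in (12) therefore has norm at most $C\varepsilon\mathcal N(k)\le C\varepsilon\mathcal N(k-k^*)+C\varepsilon\mathcal N(k^*)$. Absorbing the first part and using (3),
$$\mathcal N(k-k^*)=\tilde O\big((\rho+\varepsilon)\sqrt\ell+\varepsilon Dt_0^{-1/2}+\rho\varepsilon\sqrt{T_1}\big)=\tilde O(D^{2/5}). \tag{13}$$

Define the adapted sequence
$$\xi_t^*=\begin{cases}V_t(\tilde\theta)^{1/2}\iota_t,&t\le m,\\0,&m<t<t_0,\\k_t^*x_t^*,&t_0\le t\le T_1 .\end{cases}$$
The times before $t_0$ contribute $\tilde O(\varepsilon^2t_0)=\tilde O(D^{4/5})$ to $\sum|\xi_t-\xi_t^*|^2$. With (9) and (13),
$$\sum_{t\le T_1}|\xi_t-\xi_t^*|^2=\tilde O(D^{4/5}). \tag{14}$$
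Let $W=\sum_{t\le T_1}\xi_t\xi_t^\top$, and define $W^*$ likewise. Since $\log(T_1/t_0)=\ell+O(\log D)$, Lemma 5 and (14) give
$$\|W^*-M\|_p\le C_p\sqrt D,\qquad W=M+\tilde O(D^{9/10}). \tag{15}$$

**Step 3: the final estimate.** Write $X,S,U$ for the values at time $T_1+1$. By (13) and the Cauchy–Schwarz inequality,
$$U=\tilde O\big(D+\sqrt{T_1}+D^{2/5}\sqrt{T_1}\big)=\tilde O\big(D^{2/5}\sqrt{T_1}\big).$$
In the coordinates (6), the normal equations for the unprojected estimate are
$$\hat\beta\,(W-UX^{-1}U^\top)=\sum_{t\le T_1}e_{t+1}\xi_t^\top-SX^{-1}U^\top,\qquad\hat\Delta=(S-\hat\beta U)X^{-1}.$$
Put $Y=\sum_{t\le T_1}e_{t+1}\xi_t^{*\top}$, so that $\|Y\|_p\le C_p\sqrt D$. The matrix multiplying $\hat\beta$ is $M+\tilde O(D^{9/10})$. By (14), the right-hand side of the first equation is $Y+\tilde O(D^{2/5})$. Hence
$$\hat\beta=YM^{-1}+\tilde O(D^{-3/5}),\qquad\hat\Delta=\tilde O(T_1^{-1/2}).$$
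The estimation error is $\tilde O(D^{-1/2})$, so the projection is again inactive with high probability. By (7), the final gain error $\hat k=G(K(\hat\theta)-K)$ satisfies
$$\sqrt T\,\hat k=-\sqrt T\,M^{-1}Y^\top\Lambda+\tilde O(D^{2/5}).$$

**Step 4: the total cost.** By (10), the sum of $x_tx_t^\top$ over the constant feedback phase is $T\Gamma+\tilde O(\varepsilon T)$. With (15), the sum over steps 2 and 3 of the controller is
$$\sum_t|\xi_t|^2=\operatorname{tr}M+Z+\tilde O(D^{9/10}),\qquad Z=T\,|M^{-1}Y^\top\Lambda\Gamma^{1/2}|^2. \tag{16}$$
The same formula holds if the last $T-T'$ steps are omitted. We have $\|Z\|_p\le C_pD$. By orthogonality of martingale increments and (15),
$$\mathbb EZ=s^2\operatorname{tr}(M^{-2}\,\mathbb EW^*)=s^2\operatorname{tr}M^{-1}+O(\sqrt D). \tag{17}$$

### B.3 Supervision and expectations

*The check rarely fails.* After a good initial phase, (9) gives $\mathbb P(\max_t|x_t|>D)\le CTe^{-cD^2}$ for the unsupervised run. By (8), (16) and Lemma 4,
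$$\sum_t|\theta_t^\Theta z_t|^2\le\tilde O(D)+C\rho^2TD^2+CD^3(D+\zeta)=\tilde O(D^4).$$
Thus (2) holds at all times with high probability.

*The cost before a failure is polynomial in $D$.* For any outcome of the initial phase, (2), (8) and Lemma 4 give $\sum_{t<\tau}|\xi_t|^2\le CD^5(1+\zeta)$. If a failure occurs, then $|x_\tau|\le|x_1|+CD+\max_t|e_t|$. The right-hand side has $L^4$ norm at most $CD$.

*So is the cost of the fallback.* Condition on the past at time $\tau$. By open-loop stability, the waiting period and the new initial phase cost at most $C(|x_\tau|^2+D^2)$ in expectation. After the waiting period the state is Gaussian with bounded mean and covariance. Lemma 3 then gives $\mathbb P(\theta\notin\mathcal S)\le Ce^{-cD^2}$.

Choose $\varepsilon_0$ so that, when $\theta\in\mathcal S$, the MV gains of all models in $\mathcal S$ contract the true system in a common norm. In that case the state limit is exceeded with probability at most $CTe^{-cD^2}$. Until it is exceeded, $\theta_t^{\mathcal S}z_t=0$, so (8) and Lemma 4 bound the expected cost by $CD^4$.

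In all cases, the cost of this last phase has $L^2$ norm at most $CTD^2$. Since $D\ge\log T$, the two exceptional events contribute $O(1)$. The conditional expected cost of the fallback is therefore at most $C(|x_\tau|^2+D^4)$.

*Conclusion.* With high probability, the initial phase is good, no failure occurs, and the error in (16) is at most $D^{11/12}$. By the preceding bounds and the Cauchy–Schwarz inequality, the complementary event contributes $O(1)$ to the expected cost. The initial phase contributes $O(\sqrt D)$.

Now use (17). Replacing $V(\tilde\theta)$ by $V(\theta)$ changes $\operatorname{tr}M+s^2\operatorname{tr}M^{-1}$ by $O(\varepsilon D)$. The two inequalities of Lemma 1 give Theorem 1. ∎

## Appendix C. Proofs of Theorem 2 and Corollary 1

By Lemma 2, the rule $V_i=(s-L_i)_+$ satisfies the conditions of Theorem 1. This proves part (ii) of Theorem 2. We turn to part (i).

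### C.1 Preparation

A subscript $0$ denotes evaluation at $\theta_0$, and now $s=s(\theta_0)$. Expectations include $\theta\sim\mu$. We may assume $\int\mathcal R_T\,d\mu\le\Psi_T(\theta_0)+D$. Lemma 1 then gives $\mathbb E\sum_{t\le T'}|\xi_t|^2\le CD$.

For a fixed $i$, put
$$k=\iota_i^\top G_0K(\theta),\qquad\eta_t=\iota_i^\top G_0u_t-kx_t,\qquad\Phi_i=\mathbb E\sum_{t\le T'}\eta_t^2 .$$
Since $G=G_0+O(r)$,
$$\int\mathcal R_T\,d\mu\ge\sum_i\Phi_i-CD^{3/4}. \tag{18}$$

The difference $x_t-x_t^*$ is the output of a stable filter driven by $\xi$. Hence $d_t=\|x_t-x_t^*\|_2$ satisfies $\sum_{t\le T'}d_t^2\le CD$. For an interval $I\subset[1,T']$, the matrix $X(I)=\sum_{t\in I}x_tx_t^\top$ therefore satisfies
$$\mathbb E\big|X(I)-|I|\,\Gamma\big|\le C\big(\sqrt{|I|D}+D\big). \tag{19}$$

Let $K_I$ be a least squares fit of $u_t$ on $x_t$ over $I$, and put $k_I=\iota_i^\top G_0K_I$. By orthogonality,
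$$\sum_{t\in I}\eta_t^2=\mathcal E_i(I)+(k_I-k)X(I)(k_I-k)^\top. \tag{20}$$
When $|I|$ is at least a fixed fraction of $T$, define the observable event
$$\mathcal A(I)=\big\{\big|X(I)-|I|\,\Gamma_0\big|\le C_1rT,\ \ |K_I|\le C_1\big\},$$
with $C_1$ large. Constants may now depend on that fraction. By (3), the bound in (19) is at most $Cr^2T$. Markov's inequality and (20), summed over $i$, give
$$\mathbb P(\mathcal A(I)^c)\le Cr,\qquad\mathbb E\big[1_{\mathcal A(I)}|K_I-K|\big]\le C\sqrt{D/T}. \tag{21}$$

We need a form of the van Trees inequality [Gill and Levit, 1995] in which the direction depends on the data. The usual form is applied to regret in [Keskin and Zeevi, 2014; Ziemann and Sandberg, 2025].

**Lemma 6.** *Let $\Upsilon$ be a matrix of the size of $\theta$, determined by $z_1,\dots,z_t$, with $|\Upsilon|\le\bar\upsilon$. Let $f$ be a square integrable function of these data and of $\theta$, continuously differentiable in $\theta$, whose directional derivative $\partial_\Upsilon f$ is integrable. Then*
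$$(\mathbb E\,\partial_\Upsilon f)^2\le\mathbb Ef^2\cdot\Big(\mathbb E\sum_{j<t}|\Upsilon z_j|^2+C\bar\upsilon^2r^{-2}\Big).$$

*Proof.* For any controller, the posterior density $p$ is proportional to $\mu(\theta)\exp(-\frac12\sum_{j<t}|y_{j+1}-\theta z_j|^2)$. It vanishes to fourth order on the boundary of the cube. Given the data, $\Upsilon$ is constant. Integration by parts therefore gives
$$\mathbb E\,\partial_\Upsilon f=-\mathbb E[f\,\partial_\Upsilon\log p],$$
$$\mathbb E(\partial_\Upsilon\log p)^2=-\mathbb E\,\partial_\Upsilon^2\log p=\mathbb E\sum_{j<t}|\Upsilon z_j|^2-\mathbb E\,\partial_\Upsilon^2\log\mu .$$
The last term is at most $C\bar\upsilon^2r^{-2}$, because $\cos^{-2}$ is integrable against $\cos^4$. Apply the Cauchy–Schwarz inequality. ∎

### C.2 The cost of tuning is paid before time $T/D$

For $D^6\le t\le T/D$, apply Lemma 6 with
$$f=\eta_t,\qquad\Upsilon=1_{\{|x_t|\le D\}}\,[\,\iota_ix_t^\top\Gamma_0^{-1}\ \ \ 0\,].$$
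Put $\chi_t=\mathbb E[x_t^\top\Gamma_0^{-1}x_t;\,|x_t|\le D]$. By (7), $\mathbb E\,\partial_\Upsilon f=\sqrt{q_i}\,\chi_t(1+O(\rho+r))$. By (19), the bracket in Lemma 6 is at most
$$(1+Cr)t\chi_t+CD^{5/2}\sqrt t\le(1+Cr)\,t\,(\chi_t+Cr).$$
Consequently,
$$\mathbb E\eta_t^2\ge\frac{q_i}t\big(1-C(\rho+r)\big)_+(\chi_t-Cr).$$

Compare $x_t$ with $x_t^*$ on the event $\{|x_t^*|\le D-1,\ |x_t-x_t^*|\le1\}$, whose complement has probability at most $C/D^2+d_t^2$. This gives $\chi_t\ge n-Cr-Cd_t$. Also $\sum_{D^6\le t\le T'}d_t/t\le C$. Summing over $t$ and using (3),
$$\mathbb E\sum_{t\le T/D}\eta_t^2\ge L_i-C\big((\rho+r)\ell+\log D\big)\ge L_i-CD^{3/4}. \tag{22}$$
If the range of $t$ is empty, then $\ell\le7\log D+C$, and (22) is trivial.

### C.3 Accuracy is limited by excitation

**Lemma 7.** *Let $I=[1,t]$, where $t\le T'$ is at least a fixed fraction of $T$. Let the event $\mathcal A\subset\mathcal A(I)$ and the row vector $\hat k$ be determined by $z_1,\dots,z_t$. Then*
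$$T\,\mathbb E\big[1_{\mathcal A}|(\hat k-k)\Gamma_0^{1/2}|^2\big]\ge\frac{\big(s\,\mathbb P(\mathcal A)-CD^{3/4}\big)_+^2}{\mathbb E[1_{\mathcal A}\mathcal E_i(I)]+C\sqrt D}.$$

*Proof.* Take a singular value decomposition $\Lambda_0\Gamma_0^{1/2}=\sum_{j=1}^m\sigma_jo_jh_j^\top$, so that $T\sum_j\sigma_j^2=s^2$. Apply Lemma 6 to
$$f_j=1_{\mathcal A}(\hat k-k)\Gamma_0^{1/2}h_j,\qquad\Upsilon_j=1_{\mathcal A}\,o_j\iota_i^\top G_0\,[-K_I\ \ \ \mathrm{Id}_m].$$
This direction is invisible under the fitted feedback $K_I$. The bracket in Lemma 6 is therefore at most $\mathbb E[1_{\mathcal A}\mathcal E_i(I)]+C\sqrt D$.

On $\mathcal A$, the coordinates (6) of $\Upsilon_j$ are $\beta=o_j\iota_i^\top+O(r)$ and $\Delta=O(|K_I-K|)$. By Lemma 2,
$$\partial_{\Upsilon_j}f_j=1_{\mathcal A}\big(\sigma_j+O(\rho r+|K_I-K|)\big).$$
With (21), this gives $\sqrt T\,\mathbb E\,\partial_{\Upsilon_j}f_j=\sqrt T\sigma_j\mathbb P(\mathcal A)+O(D^{3/4})$. Sum the $m$ inequalities, using $\sum_jf_j^2\le1_{\mathcal A}|(\hat k-k)\Gamma_0^{1/2}|^2$. ∎

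### C.4 Conclusion

Let $I=[1,T']$ and $I'=(T/D,T']$, and put $\mathcal A=\mathcal A(I)\cap\mathcal A(I')$. On $\mathcal A$, both $X(I)$ and $X(I')$ are at least $(1-Cr)T\Gamma_0$. Set
$$\mathcal J=\mathbb E\,\mathcal E_i(I)+C\sqrt D,\qquad \mathcal J'=\mathbb E\,\mathcal E_i(I').$$
We bound $\Phi_i$ in two ways. First, use (20) on $I$, and Lemma 7 with $\hat k=k_I$. Second, use (22), then (20) on $I'$, and Lemma 7 (still on $I$) with $\hat k=k_{I'}$. Together they give
$$\Phi_i\ge\max(\mathcal J,\,L_i+\mathcal J')+\frac{(s-CD^{3/4})_+^2}{\mathcal J}-CD^{3/4}. \tag{23}$$
The minimum of $\max(\mathcal J,L)+s^2/\mathcal J$ over $\mathcal J>0$ is $\psi(L,s)$. Since $\psi$ is $2$-Lipschitz in $s$,
$$\Phi_i\ge\psi(L_i+\mathcal J',s)-CD^{3/4}. \tag{24}$$
As $\psi$ is nondecreasing in its first argument, (18) proves Theorem 2(i). ∎

**Proof of Corollary 1.** The upper bounds follow from Theorem 2(ii). By Lemma 2, $\Psi_T/D$ is bounded above, bounded away from zero and Lipschitz in $\theta$, uniformly in $T$ and $\rho$.

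For the minimax bound, the centres of the cubes contained in $\Theta$ become dense in $\Theta$ as $r\to0$. Apply Theorem 2(i) at a centre near a maximizer of $\Psi_T$.

For the Bayes bound, fix $\delta>0$. By uniform continuity, for small $r$ the density $p$ dominates the mixture of the densities $\mu$ with weights $(p(\theta_0)-\delta)_+\,d\theta_0$. Lemma 1 gives $\mathcal R_T\ge-C$. Integrate Theorem 2(i), then let $T\to\infty$ and $\delta\to0$. ∎

## Appendix D. Proof of Theorem 3

We keep the notation of Appendix C. By (18), (24) and the hypothesis,
$$\Phi_i=\psi(L_i,s)+o(D)\qquad\text{for every }i. \tag{25}$$

**Part (ii).** Here $s/D$ stays in a compact subset of $(0,\infty)$, and $L_i/D$ is bounded. The function $\mathcal J\mapsto\max(\mathcal J,L_i)+s^2/\mathcal J$ has the unique minimizer $\max(L_i,s)$. Divide (23) by $D$, use (25), and pass to convergent subsequences.

**Part (i).** Fix $i$. Along subsequences, we may treat the cases $s\le L_i$ and $s>L_i$ separately.

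If $s\le L_i$, then
$$\psi(L_i+\mathcal J',s)-\psi(L_i,s)\ge\frac{\mathcal J'^2}{L_i+\mathcal J'}.$$
By (24) and (25), $\mathcal J'=o(D)$. Since $\mathcal E_i$ increases with the interval, the claim follows.

Suppose now that $s>L_i$, so that $s\ge cD$. Put $\alpha_j=2/(j+2)$, and choose $N$ with $\alpha_N\le\alpha$. For $0\le j\le N$, let
$$I_j=[1,\alpha_jT'],\qquad k^{(j)}=k_{I_j},\qquad \mathcal J_j=\mathbb E\,\mathcal E_i(I_j).$$
Let $\mathcal A=\bigcap_j\mathcal A(I_j)$, whose probability tends to one. For random row vectors, write $\|h\|^2=T\,\mathbb E[1_{\mathcal A}|h\Gamma_0^{1/2}|^2]$.

*The fit on the whole interval is efficient.* By (20) and Lemma 7 on $I_0$, the event $\mathcal A$ alone contributes at least $2s-o(D)$ to $\Phi_i$. Near equality in (25) therefore forces
$$\mathbb E\Big[1_{\mathcal A^c}\sum_{t\le T'}\eta_t^2\Big]=o(D),\qquad\mathcal J_0=s+o(D),\qquad\|k^{(0)}-k\|^2=s+o(D). \tag{26}$$
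Lemma 7 also gives $\|\hat k-k\|^2\ge s-o(D)$, uniformly over all estimators. Apply this to $k^{(0)}+\lambda(k^{(j)}-k^{(0)})$ for small fixed $\lambda$ of both signs. By (20), $\|k^{(j)}-k^{(0)}\|^2=O(D)$. So the inner product of $k^{(j)}-k^{(0)}$ with $k^{(0)}-k$ is $o(D)$, and
$$\|k^{(j)}-k^{(0)}\|^2=\|k^{(j)}-k\|^2-s+o(D).$$

*Late information must move the fit.* Apply Lemma 7 on $I_j$, with the event $\mathcal A(I_j)$. By (20) and (26), replacing this event by $\mathcal A$ changes the left-hand side by $o(D)$. Using $s^2/x\ge2s-x$, we get $\|k^{(j)}-k\|^2\ge2s-\mathcal J_j-o(D)$. Hence
$$\|k^{(j)}-k^{(0)}\|^2\ge\mathcal J_0-\mathcal J_j-o(D). \tag{27}$$

*Moving the fit takes more excitation than that.* Let $h=k^{(j)}-k^{(j+1)}$, $X=X(I_{j+1})$ and $X'=X(I_j\setminus I_{j+1})$. Consider the residuals $\iota_i^\top G_0u_t-k^{(j)}x_t$. Their energy on $I_{j+1}$ is $\mathcal E_i(I_{j+1})+hXh^\top$. By the normal equations, their products with $x_t^\top$ sum to $hX$ over $I_j\setminus I_{j+1}$. On $\mathcal A$, it follows that
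$$\mathcal E_i(I_j)-\mathcal E_i(I_{j+1})\ge h\,(X+XX'^{-1}X)\,h^\top=\frac{(1+o(1))\,T\,h\Gamma_0h^\top}{\alpha_{j+1}^{-1}-\alpha_j^{-1}} .$$
The denominator equals $1/2$. Therefore
$$\mathcal J_j-\mathcal J_{j+1}\ge2\|k^{(j)}-k^{(j+1)}\|^2-o(D). \tag{28}$$

We now show by induction that $\mathcal J_0-\mathcal J_j$ and $\|k^{(j)}-k^{(0)}\|^2$ are $o(D)$. This is trivial for $j=0$. If it holds for $j$, then (28) and (27) give
$$\mathcal J_0-\mathcal J_{j+1}\ge2\|k^{(j+1)}-k^{(0)}\|^2-o(D)\ge2(\mathcal J_0-\mathcal J_{j+1})-o(D),$$
which proves it for $j+1$. Finally, $\mathcal E_i((\alpha T,T'])\le\mathcal E_i(I_0)-\mathcal E_i(I_N)$.

**Part (iii).** Write $u_t=\bar u_t+\nu_t$, where $\nu_t$ is the excitation. By independence and Lemma 1, $\sigma_T^2\sqrt T=O(D)$ and $\mathbb E\sum_{t\le T'}|\bar u_t-Kx_t|^2=O(D)$.

On $I=(T/2,T']$, each $\nu_t$ has variance $O(D/T)$. By (21), $K_I-K=O_{\mathbb P}(\sqrt{D/T})$. Martingale second moments then show that both
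$$\sum_{t\in I}\nu_t^\top(\bar u_t-Kx_t)\qquad\text{and}\qquad\operatorname{tr}\Big((K-K_I)\sum_{t\in I}x_t\nu_t^\top\Big)$$
are $O_{\mathbb P}(D/\sqrt T)=O_{\mathbb P}(1)$. Hence
$$\sum_{t\in I}|u_t-K_Ix_t|^2\ge\sum_{t\in I}|\nu_t|^2-O_{\mathbb P}(1).$$
By part (i), the left-hand side is $o_{\mathbb P}(D)$. The sum on the right is at least $c\,\sigma_T^2\sqrt T$ with probability tending to one. Thus $\sigma_T^2\sqrt T=o(D)$. ∎
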